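\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
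\newcommand{\ot}{\otimes}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\iprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{A Sharp Computational Threshold for\\ Overcomplete Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generic $d\times d\times p$ tensors have rank about $pd/2$, but the best decomposition algorithm, due to Kothari, Moitra and Wein, stops at rank $(2-\eps)d$. We show that the constant $2$ is optimal for $p\le \log d/(8\log\log d)$, assuming that the Hardt--Moitra threshold for finding a planted subspace cannot be beaten over finite fields. At rank $(2+\eps)d$ there is then no efficient algebraic decomposition algorithm, no efficiently computable equation for tensors of low rank, and no efficient algebraic uniqueness criterion. Over finite fields, no efficient algorithm of any kind can certify that a uniformly random decomposition is shortest. We find the corresponding threshold at every order, for tensors with two long modes and several short symmetric ones. At order four it matches the square flattening.

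The reduction rests on an unconditional theorem: a block-diagonal $d\times d\times p$ tensor with many blocks of equal size has rank at most $(2+o(1))d$, whatever the blocks are. In particular, for fixed $k$ and large $N$, multiplying a $k\times N$ matrix by an $N\times k$ matrix has rank at most $(2k+o(1))N$. The known lower bound is $(2k-1)N$.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

To decompose a tensor is to write it as a sum of as few rank-one terms as possible. The number of terms needed is its \emph{rank}. In applications the terms are the hidden sources of a signal or the hidden states of a model, and there are often more of them than the dimension $d$ of the data. Such a tensor is called \emph{overcomplete}.

Decomposition is NP-hard in the worst case \cite{Has90}, so one usually asks for algorithms that succeed on \emph{generic} components, meaning all components outside a proper algebraic subset. Two facts shape this subject.
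\begin{enumerate}
\item (Counting) A sum of $n$ generic terms has no shorter decomposition, as long as the terms have fewer parameters than the tensor has entries.
\item (Flattening) The known efficient algorithms arrange the entries of the tensor into a matrix whose rank grows with $n$. They stop working when this matrix reaches full rank, which happens much earlier.
\end{enumerate}
For symmetric $4$-tensors, counting allows $n$ of order $d^3$, while FOOBI \cite{DCC07} and its robust successors \cite{MSS16,HSS19} reach order $d^2$. Hopkins, Schramm and Shi \cite{HSS19} point out that no polynomial-time method is known to go further. For $3$-tensors, even passing $n=d$ was a long-standing problem \cite{BCMV14}. Koiran \cite{Koi25} reached $4d/3$ using four slices of the tensor. Kothari, Moitra and Wein \cite{KMW25} reached $(2-\eps)d$ using a Koszul flattening built from $O(1/\eps)$ slices.

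Flattenings themselves are known to have limits \cite{EGOW18,KMW25,Lov26}. That leaves the main question open: does the problem become hard where flattenings stop, or is there a better algorithm?

We answer this question, under a hardness assumption that does not involve tensors, for tensors with two long modes and the remaining modes short. In these formats the problem becomes hard within a factor $1+o(1)$ of the point where flattenings stop.

\subsection{Our Results}

We treat all orders at once. Write $h_i=\binom{p+i-1}{i}$ for the number of monomials of degree $i$ in $p$ variables.

\begin{definition}\label{def:tuple}
Fix $\ell\ge1$ and a field $\F$. An \emph{$n$-tuple} is a list of components $(a_i,b_i,c_i)\in\F^d\times\F^d\times\F^p$ for $i\in[n]$. Its tensor, of order $\ell+2$, is
\[
T=\sum_{i\le n}a_i\ot b_i\ot c_i^{\ot\ell}.
\]
The \emph{rank} of $T$ is the least number of terms in an expression of this form. The tuple is \emph{minimal} if $\rank T=n$. The \emph{threshold constant} is
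\[
\theta=\sum_{i=0}^{\ell}\min(h_i,h_{\ell-i}).
\]
\end{definition}

For $\ell=1$ this is the usual rank of a $d\times d\times p$ tensor, and $\theta=2$. For $\ell=2$ we have $\theta=p+2$.

Our assumption concerns points that lie in a hidden subspace and are mixed with outliers.

\begin{definition}\label{def:ps}
The \emph{planted subspace problem} with parameters $(q,D,m,\alpha,t)$ is to distinguish two distributions on $t$ vectors in $\F_q^D$. In the null distribution the vectors are independent and uniform. In the planted distribution a uniformly random subspace $V$ of dimension $m$ is drawn first. Each vector is then independently uniform in $V$ with probability $\alpha$, and uniform in $\F_q^D$ otherwise.
\end{definition}

If $\alpha$ exceeds $m/D$, then $D$ samples tend to contain more than $m$ points of $V$, and Gaussian elimination finds a dependency. This is the threshold of Hardt and Moitra \cite{HM13}. We assume that it cannot be beaten when the number of samples is nearly linear.

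\begin{conjecture}\label{conj}
Fix $\eta\in(0,1)$ and $C>0$, and let $D$ be large enough. Let $q$ be prime, and let
\[
\sqrt D\le m\le D/2,\qquad \alpha=(1-\eta)m/D,\qquad t\le D(\log D)^C.
\]
Then no Boolean circuit of size $D^C$ solves the planted subspace problem with advantage $D^{-C}$.
\end{conjecture}

The problem has been studied in statistics, cryptography and coding theory. The conjecture, in this sharp form, is our formulation of the belief that the known algorithms are essentially optimal. Appendix~\ref{sec:evidence} discusses the evidence.

\begin{theorem*}[Informal version of Theorem~\ref{thm:main}]
Assume Conjecture~\ref{conj}, and fix $\ell$ and $\eps>0$. Let
\[
p\le\frac{\log d}{4(\ell+1)\log\log d}
\qquad\text{and}\qquad
(1+\eps)\theta d\le n<\frac{h_\ell d^2}{2d+p}.
\]
Then none of the following can be done with $\poly(d)$ operations.
\begin{enumerate}
\item Certify, by any algorithm, that a uniformly random $n$-tuple over a large enough prime field is minimal.
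\item Certify by an algebraic criterion that a generic complex $n$-tuple is minimal.
\item Evaluate a nonzero polynomial that vanishes on all complex tensors of rank at most $n$.
\item Decompose the tensor of a generic complex $n$-tuple by arithmetic operations followed by an eigendecomposition.
\end{enumerate}
\end{theorem*}

The upper limit on $n$ is the counting bound. It is about $pd/2$ at order three and $p(p+1)d/4$ at order four, so in both cases the range is nonempty for $p\ge5$ and small $\eps$.

The lower limit is sharp as $p\to\infty$. At order three, generic tensors of rank $(2-\eps)d$ can be decomposed in polynomial time \cite{KMW25}, so \emph{the threshold for generic decomposition is $(2\pm o(1))d$}. At every order, flattenings certify minimality up to $(1-o(1))\theta d$ (Proposition~\ref{prop:upper}). At order four, the square flattening that underlies \cite{DCC07,HSS19} works up to $pd$, and hardness begins just above $(p+2)d$.

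The reduction is driven by a statement that needs no assumption. For tensors that share their short modes, let $A_1\oplus\dots\oplus A_N$ be the tensor that is block diagonal in the two long modes.

\begin{theorem*}[Special case of Theorem~\ref{thm:compress}]
Let $A_1,\dots,A_N$ be arbitrary complex $k\times k\times p$ tensors, where $N=L^p$ and $L\ge2$. Then
\[
\rank(A_1\oplus\dots\oplus A_N)\le 2kN\,(1+p^2/L).
\]
\end{theorem*}

A single block can have rank about $pk/2$. The theorem says that in bulk each block costs only about $2k$.

We do not settle the balanced case $p=d$. There our theorem only constrains criteria that read few slices, as polynomial-size Koszul flattenings with fixed $\eps$ do. The theorem also says nothing about iterative real algorithms whose cost depends on a condition number, or about heuristics over finite fields that may return a decomposition that is not shortest.

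\subsection{Related works}

Table~\ref{tab} places the order-three result among earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Work} & \textbf{Type} & \textbf{Rank} & \textbf{Scope}\\ \hline
\cite{Koi25} & algorithm & $n\le4d/3$ & generic components, $p\ge4$\\ \hline
\cite{Siv26} & algorithm & Kruskal's bound & worst-case components\\ \hline
\cite{KMW25} & algorithm & $n\le(2-\eps)d$ & generic components, $p\to\infty$\\ \hline
\cite{EGOW18,KMW25} & barrier & $n\ge Cd$ & flattenings of bounded degree\\ \hline
\cite{Lov26} & barrier & $n\ge2d$ & linear flattenings\\ \hline
this paper & reduction & $n\ge(2+\eps)d$ & certifying or algebraic algorithms\\ \hline
\end{tabular}
\caption{Results for $d\times d\times p$ tensors. The barriers are unconditional and allow $p=d$, and $C$ depends on the degree. The last row assumes Conjecture~\ref{conj} and $p\le\log d/(8\log\log d)$.}
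\label{tab}
\end{table}

\paragraph{Barriers for rank methods.}
Linear flattenings cannot certify more than the \emph{cactus rank} of a tensor \cite{Gal17,EGOW18}, and cactus rank is bounded by counting partial derivatives \cite{BR13}. Our constant $\theta$ is that count. Lovitz \cite{Lov26} found the exact limit of linear flattenings at order three, and Dole\v z\'alek and Micha\l ek \cite{DM26} showed that nonlinear flattenings can pass the cactus barrier. Our theorem says that, in our formats, no efficient equation passes it by a constant factor. In the language of \cite{FSV18,GKSS17}, it is a barrier to algebraic natural proofs.

\paragraph{Average-case hardness.}
Wein \cite{Wei23} proved lower bounds for decomposing random real tensors by low-degree polynomials. Our approach is instead by \emph{quiet planting}: we hide a bad instance inside a distribution that looks uniform. This is the usual route to hardness of certification; see for example \cite{BKW20}.

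\paragraph{Savings on direct sums.}
That many instances can be cheaper together than apart goes back to Uhlig \cite{Uhl74} for Boolean circuits and to Sch\"onhage \cite{Sch81} for border rank. The earlier result closest to Theorem~\ref{thm:compress} that we know is due to Lotti and Romani \cite{LR83}. It gives rank $k^{1+o(1)}N$ for multiplying $k\times N$ by $N\times k$ matrices when $N$ is very large. The link between tensor rank and commuting matrices, which our proof uses, is due to Strassen \cite{Str83} and also underlies \cite{Koi25}.

\section{Overview of reduction}\label{sec:overview}

We describe the case $\ell=1$. View a tensor as a matrix $T(z)=\sum_jz_jT_j$ of linear forms. The plan is to plant a structure in the components that shortens the decomposition but cannot be seen. There are two stages.

\paragraph{Compression.}
Let $W(z)$ be a diagonal $d\times d$ matrix of linear forms, and let $X$ be any constant matrix. Each of $XW(z)$ and $W(z)X$ has tensor rank at most $d$, so their difference has rank at most $2d$. The product rule for derivatives shows that a block-diagonal tensor is nearly such a commutator.

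\begin{lemma}[Simple compression]
Let $\Gamma=\{0,\dots,L-1\}^p$ with $L\ge2$, and let $A_s(z)=\sum_jz_jA_{s,j}$ be a complex $k\times k$ matrix of linear forms for each $s\in\Gamma$. Then $\bigoplus_sA_s(z)$ agrees with a commutator $XW(z)-W(z)X$ on a fixed subspace of relative codimension at most $p/L$.
\end{lemma}
\begin{proof}
Identify functions $f:\Gamma\to\C^k$ with polynomials of degree less than $L$ in each variable. Put
\[
(W(z)f)(s)=\iprod{s,z}f(s),\qquad (Xf)(s)=\sum_jA_{s,j}\,(\partial_jf)(s).
\]
If $f$ has degree less than $L-1$ in each variable, then $\partial_j(W(z)f)=z_jf+W(z)\partial_jf$. So the commutator sends $f$ to the function $s\mapsto A_s(z)f(s)$. Such $f$ form a subspace of relative dimension $(1-1/L)^p\ge1-p/L$.
\end{proof}

When $L\gg p^2$, the remaining directions cost a negligible number of terms.

\paragraph{Planting.}
Suppose that a tuple contains $L^p$ disjoint groups of slightly more than $2k$ components, and that within each group the $a_i$ span at most $k$ dimensions, as do the $b_i$. These groups sum to a linear image of a block-diagonal tensor, so by compression the tuple is not minimal. Nothing is required of the $c_i$.

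Each group has just over $2$ components per dimension, while the whole tuple has $n/d$. A subspace that is less crowded than the ambient space lies below the Hardt--Moitra threshold. So the groups can be hidden as soon as $n/d$ passes $2$.

Conjecture~\ref{conj} supplies only one subspace, in one mode. We obtain many subspaces by a hybrid argument. To obtain two modes, we take samples in dimension $2d$ and split each into two halves. Splitting in a fixed basis would lose a factor of $2$, since each half of a planted subspace would keep its full dimension. We split in a basis made of \emph{other samples}. This basis contains almost a basis of each planted subspace, so the subspaces split nearly in half as well.

\subsection*{Organization.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:compress} and~\ref{sec:plant} carry out the two stages at every order, and Section~\ref{sec:final} combines them. Section~\ref{sec:upper} gives the matching certificates below the threshold.

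\section{Preliminaries}\label{sec:prelim}

\paragraph{Tensors as matrices of forms.}
All fields have characteristic zero or greater than $\ell$. We identify the term $a\ot b\ot c^{\ot\ell}$ with $\iprod{c,z}^\ell ab^\top$, where $z=(z_1,\dots,z_p)$. Tensors then form the space $\cT_d$ of $d\times d$ matrices whose entries are forms of degree $\ell$ in $z$. It has dimension $h_\ell d^2$. Rank is subadditive, and it does not increase under $T(z)\mapsto UT(z)V^\top$ for constant matrices $U,V$.

\begin{fact}\label{fact:kernel}
If $T(z)y=0$ for all $y$ in a fixed subspace of codimension $\rho$, then $\rank T\le\rho h_\ell$. In particular, every $T\in\cT_d$ has rank at most $h_\ell d$.
\end{fact}
\begin{proof}
The powers $\iprod{c,z}^\ell$ span all forms of degree $\ell$. Indeed, a linear functional that kills them gives a form of degree $\ell$ in $c$ that vanishes on $\F^p$. This form is zero because $|\F|>\ell$, and the multinomial coefficients are nonzero in $\F$. So we may write $T(z)=\sum_{j\le h_\ell}\iprod{c_j,z}^\ell B_j$ using a basis of powers. Each $B_j$ vanishes on the subspace, so it has matrix rank at most $\rho$.
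\end{proof}

\begin{fact}\label{fact:count}
Let $\F=\C$ and $n<h_\ell d^2/(2d+p)$. Then the tensors of rank at most $n$ are not Zariski dense in $\cT_d$, and a generic $n$-tuple is minimal.
\end{fact}
\begin{proof}
Let $\Sigma_n$ be the Zariski closure of these tensors. It has dimension at most $n(2d+p)<\dim\cT_d$. If $\Sigma_{n-1}=\Sigma_n$, then this set is closed under adding a term and so equals $\cT_d$, which is impossible. Hence the tensor of a generic $n$-tuple lies outside $\Sigma_{n-1}$.
\end{proof}

\paragraph{Circuits.}
The size of a circuit counts its inputs and gates. An \emph{arithmetic circuit} has binary gates $+,-,\times$ and the constants $0,1$. We say so explicitly when division is allowed. A tensor is given to a circuit by its entries.

\paragraph{Concentration.}
A binomial variable $X$ with mean $\mu$ satisfies $\Pr[X<(1-\eta)\mu]\le\exp(-\eta^2\mu/2)$. If $\mu\le(1-\eta)m$, it also satisfies $\Pr[X>m]\le\exp(-\eta^2m/2)$.

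\section{Compression}\label{sec:compress}

This section proves the rank bound for block-diagonal tensors.

\begin{theorem}[Compression]\label{thm:compress}
Let $L>\ell$ be an integer, let $N=L^p$, and let $\F$ have characteristic zero or at least $L$. For all $A_1,\dots,A_N\in\cT_k$,
\[
\rank(A_1\oplus\dots\oplus A_N)\le\Bigl(1+\frac{\ell p h_\ell}{L}\Bigr)\theta kN .
\]
\end{theorem}

We first express each block through commuting nilpotent matrices of size $\theta k$. If these matrices were diagonalizable, the block would have rank at most $\theta k$. They are not. However, after we shift the matrices of each block by a different point of a grid, their direct sum is diagonalizable up to an error of small rank.

\subsection{Realizing one block by commuting matrices}

The first lemma is the matrix version of the count of partial derivatives in \cite{BR13}. Fix a graded space
\[
M=M_0\oplus\dots\oplus M_\ell,\qquad \dim M_i=k\min(h_i,h_{\ell-i}),
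\]
so that $\dim M=\theta k$. Call an operator on $M$ \emph{raising} if it maps each $M_i$ into $M_{i+1}$, where $M_{\ell+1}=0$.

\begin{lemma}\label{lem:realize}
For every $A\in\cT_k$ there are commuting raising operators $Y_1,\dots,Y_p$ and linear maps $Q:\F^k\to M$ and $P:M\to\F^k$ such that, for all $s\in\F^p$,
\[
A(z)=P\Bigl(\sum_jz_j(s_j\Id+Y_j)\Bigr)^{\ell}Q .
\]
\end{lemma}
\begin{proof}
Regard the $k$ columns of $A(x)$ as $\F^k$-valued forms in new variables $x_1,\dots,x_p$. Let $M_i'$ be the span of their partial derivatives of order $i$. There are $kh_i$ such derivatives, and they lie in the space of $\F^k$-valued forms of degree $\ell-i$, which has dimension $kh_{\ell-i}$. So $\dim M_i'\le\dim M_i$.

On $M'=\bigoplus_iM_i'$ let $Y_j=\partial/\partial x_j$. Put $Qy=A(x)y$ and $Pu=u(0)/\ell!$. The image of $Q$ lies in $M_0'$, and $P$ vanishes on $M_i'$ for $i<\ell$. So when we expand the $\ell$-th power, every term involving $s$ vanishes. What remains, applied to $y$, is
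\[
\frac1{\ell!}\Bigl(\sum_jz_j\frac{\partial}{\partial x_j}\Bigr)^{\ell}A(x)y=A(z)y .
\]
Finally, embed each $M_i'$ in $M_i$, and extend $P$ and the $Y_j$ by zero on a complement of $M_i'$ in $M_i$.
\end{proof}

\subsection{Diagonalizing many blocks at once}

Let $\Gamma=\{0,\dots,L-1\}^p\subseteq\F^p$, a set of $N$ points. Let $\cH$ be the space of functions $\Gamma\to M$. It has dimension $\theta kN$.

\begin{lemma}\label{lem:diag}
For each $s\in\Gamma$, let $Y_s=(Y_{s,1},\dots,Y_{s,p})$ be commuting raising operators. There are an invertible operator $E$ on $\cH$ and a subspace $\cH_0$ of codimension at most $(\ell p/L)\dim\cH$ with the following property. For every scalar polynomial $g$ of degree at most $\ell$, every $f\in\cH_0$ and every $s\in\Gamma$,
\begin{equation}\label{eq:intertwine}
\bigl(E(gf)\bigr)(s)=g(s+Y_s)\,(Ef)(s).
\end{equation}
\end{lemma}
\begin{proof}
Each $f\in\cH$ has a unique interpolating polynomial $\hat f$, with coefficients in $M$, of degree less than $L$ in each variable. For $s\in\Gamma$, define a linear map $\mathrm{ev}_s$ from $M$-valued polynomials in $x$ to $M$ by
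\[
\mathrm{ev}_s(x^\gamma v)=Y_{s,1}^{\gamma_1}\cdots Y_{s,p}^{\gamma_p}\,v\qquad(v\in M).
\]
The operators at $s$ commute, so $\mathrm{ev}_s(r\,u)=r(Y_s)\,\mathrm{ev}_s(u)$ for every scalar polynomial $r$. Set
\[
(Ef)(s)=\mathrm{ev}_s\bigl(\hat f(s+x)\bigr).
\]
The constant term of $\hat f(s+x)$ is $f(s)$, and every other term has at least one raising operator applied to it. So $E-\Id$ maps $M_i$-valued functions to functions with values in $\bigoplus_{i'>i}M_{i'}$. It is therefore nilpotent, and $E$ is invertible.

Let $\cH_0$ consist of those $f$ for which $\hat f$ has degree less than $L-\ell$ in each variable. Its relative codimension is $1-(1-\ell/L)^p\le\ell p/L$. For $f\in\cH_0$, the polynomial $g\hat f$ has degree less than $L$ in each variable, so it is the interpolating polynomial of $gf$. Thus
\[
\bigl(E(gf)\bigr)(s)=\mathrm{ev}_s\bigl(g(s+x)\hat f(s+x)\bigr)=g(s+Y_s)\,(Ef)(s).\qedhere
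\]
\end{proof}

The lemma requires no relation between the operators at different grid points. This is why the blocks can be arbitrary.

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Index the blocks by $s\in\Gamma$. Apply Lemma~\ref{lem:realize} to each block to get $Y_s,P_s,Q_s$, and then Lemma~\ref{lem:diag} to get $E$ and $\cH_0$. Write $\mathbf A=\bigoplus_sA_s$, $\mathbf P=\bigoplus_sP_s$ and $\mathbf Q=\bigoplus_sQ_s$. Let $\Pi_s$ be the projection of $\cH$ that keeps only the value at $s$, and define
\[
B(z)=\sum_{s\in\Gamma}\iprod{s,z}^\ell\;\mathbf PE\,\Pi_s\,E^{-1}\mathbf Q .
\]
Each $\Pi_s$ has matrix rank $\theta k$, so $\rank B\le\theta kN$.

Let $y:\Gamma\to\F^k$ be such that $f=E^{-1}\mathbf Qy$ lies in $\cH_0$. Fix $z\in\F^p$ and put $g(x)=\iprod{x,z}^\ell$, so that $B(z)y=\mathbf PE(gf)$. By \eqref{eq:intertwine} and Lemma~\ref{lem:realize},
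\[
\bigl(B(z)y\bigr)(s)=P_s\,g(s+Y_s)\,Q_s\,y(s)=A_s(z)\,y(s).
\]
This holds for all $z\in\F^p$, and hence as an identity of forms, since $|\F|>\ell$. So $\mathbf A(z)-B(z)$ vanishes on a fixed subspace of codimension at most $(\ell p/L)\theta kN$. By Fact~\ref{fact:kernel}, it has rank at most $(\ell ph_\ell/L)\theta kN$.
\end{proof}

The theorem nearly determines the amortized rank of thin matrix products. We do not need this consequence later.

\begin{corollary}
Let $R(k,N)$ be the rank over $\C$ of multiplying a $k\times N$ matrix by an $N\times k$ matrix. For fixed $k$ and $N\to\infty$,
\[
(2k-1)N\le R(k,N)\le(2k+o(1))N .
\]
\end{corollary}
\begin{proof}
The lower bound is due to Landsberg and Ottaviani \cite{LO15}. For the upper bound, take $\ell=1$ and $p=k^2$. The tensor is the block-diagonal sum of $N$ copies of a $k\times k$ matrix of distinct variables. Pad it with zero blocks and apply Theorem~\ref{thm:compress} with $L=\lceil N^{1/p}\rceil$.
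\end{proof}

\section{Planting}\label{sec:plant}

We now hide a compressible configuration in a random tuple. Fix $\ell$ and $\eps\in(0,1]$. Let $d$ be large and let $p\le\log d/(4(\ell+1)\log\log d)$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\eta=\eps/20,\qquad L=\lceil\ell p^{\ell+1}/\eta\rceil,\qquad N=L^p,\qquad m=\lfloor2\eta d/N\rfloor,\\
k=\lfloor(1+3\eta)m/2\rfloor,\qquad w=\lceil(1-3\eta)(1+\eps)\theta m/2\rceil,\qquad n_0=\lceil(1+\eps)\theta d\rceil,\\
\alpha=(1-\eta)\frac{m}{2d},\qquad \beta=(1-\eta)\alpha,\qquad t=2d+n_0 .
\end{gathered}
\end{equation}
Since $\log L\le(\ell+1)\log\log d+O(1)$, we have $N\le d^{1/3}$. Therefore $\eta d^{2/3}\le m\le d$. Also $\theta\le(\ell+1)p^\ell$, so $t\le d(\log d)^{O(1)}$. Thus $(q,2d,m,\alpha,t)$ lies in the range of Conjecture~\ref{conj}. Note also that $N\beta\le\eta$.

\begin{definition}
An $n$-tuple is \emph{clustered} if there are disjoint sets $S_1,\dots,S_N\subseteq[n]$ of size $w$ such that, for every $s$, each of the families $\{a_i\}_{i\in S_s}$ and $\{b_i\}_{i\in S_s}$ spans at most $k$ dimensions.
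\end{definition}

The two lemmas of this section say that clustered tuples are never minimal, and that ruling them out solves the planted subspace problem.

\begin{lemma}\label{lem:short}
Over a field of characteristic zero or at least $L$, no clustered tuple is minimal.
\end{lemma}
\begin{proof}
Choose $d\times k$ matrices $U_s$ and $U_s'$ whose column spaces contain $\{a_i\}_{i\in S_s}$ and $\{b_i\}_{i\in S_s}$ respectively. The terms in $S_s$ sum to $U_sA_s(z)U_s'^\top$ for some $A_s\in\cT_k$. So the $wN$ terms in all the groups sum to
\[
[U_1|\cdots|U_N]\;\bigl(A_1(z)\oplus\dots\oplus A_N(z)\bigr)\;[U_1'|\cdots|U_N']^\top .
\]
Since $h_\ell\le p^\ell$, Theorem~\ref{thm:compress} bounds the rank of this sum by
\[
(1+\eta)\theta kN\le(1+5\eta)\theta mN/2 .
\]
On the other hand, $(1-3\eta)(1+\eps)\ge1+\eps-6\eta=1+14\eta$. So $wN\ge(1+14\eta)\theta mN/2$, and these terms can be replaced by fewer.
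\end{proof}

\begin{lemma}[Correctness of \textsc{plant}]\label{lem:plant}
Let $n\ge n_0$. Suppose that a test $\cA$ rejects every clustered $n$-tuple over $\F_q$, and accepts a uniformly random $n$-tuple with probability $\delta$. Then Algorithm~\ref{alg} solves the planted subspace problem with parameters $(q,2d,m,\alpha,t)$ with advantage at least
\[
\frac{\delta}{4N}-3\exp(-\eta^2m/6).
\]
\end{lemma}

\begin{algorithm}[\textsc{plant}]\label{alg}
\emph{Input:} $t$ vectors in $\F_q^{2d}$, and a test $\cA$.
\begin{enumerate}
\item Draw $j\in[N]$ uniformly. Draw independent uniform subspaces $V_1,\dots,V_{j-1}$ of dimension $m$.
\item Treat each input vector independently. With probability $1-\eta$, keep it. With probability $\beta$ for each $s<j$, replace it by a uniform vector of $V_s$. With the remaining probability, replace it by a uniform vector of $\F_q^{2d}$.
\item Call the resulting vectors $x_1,\dots,x_{2d},y_1,\dots,y_{n_0}$. If the $x$'s are linearly dependent, reject.
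\item For $i\le n_0$, write $y_i$ in the basis $x_1,\dots,x_{2d}$. Let $a_i$ be its first $d$ coordinates and $b_i$ its last $d$ coordinates.
\item Draw $a_i,b_i$ for $n_0<i\le n$, and all the $c_i$, uniformly. Return the answer of $\cA$ on this tuple.
\end{enumerate}
\end{algorithm}

Step 2 is well defined because $N\beta\le\eta$. The algorithm calls $\cA$ once and otherwise uses $\poly(d,n)$ field operations.

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
For $0\le j\le N$, define a distribution $\cD_j$ on $t$ vectors as follows. Draw independent uniform $m$-dimensional subspaces $V_1,\dots,V_j$. Each vector independently receives label $s$ with probability $\beta$ for each $s\le j$, and is then uniform in $V_s$. A vector with no label is uniform in $\F_q^{2d}$. Let $\pi_j$ be the probability that steps 3--5 accept a draw from $\cD_j$.

\emph{The advantage.} Given $j$, steps 1 and 2 turn the null distribution into $\cD_{j-1}$. They turn the planted distribution into $\cD_j$, because $(1-\eta)\alpha=\beta$. So the advantage of the algorithm is
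\[
\frac1N\sum_{j=1}^N(\pi_{j-1}-\pi_j)=\frac{\pi_0-\pi_N}{N}.
\]

\emph{The uniform end.} Under $\cD_0$ the $x$'s form a basis with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Given any such basis, the tuple passed to $\cA$ is uniform. Hence $\pi_0\ge\delta/4$.

\emph{The planted end.} Under $\cD_N$, count the vectors with label $s$ in each of the three lists
\[
(x_1,\dots,x_d),\qquad(x_{d+1},\dots,x_{2d}),\qquad(y_1,\dots,y_{n_0}).
\]
The first two counts have mean $d\beta=(1-\eta)^2m/2\ge m/3$. The third has mean at least $(1+\eps)\theta d\beta$. Except with probability $3N\exp(-\eta^2m/6)$, all $3N$ counts are at least $1-\eta$ times their means. In that event each label occurs at least $(1-3\eta)m/2$ times in each half of the $x$'s, and at least $w$ times among the $y$'s.

Suppose that this event holds and that step 3 does not reject. Let $S_s$ consist of $w$ indices $i$ for which $y_i$ has label $s$. The vectors $a_i$ with $i\in S_s$ lie in the image of $V_s$ under the map that takes the first $d$ coordinates in the basis of $x$'s. This map kills $x_{d+1},\dots,x_{2d}$. At least $(1-3\eta)m/2$ of those vectors lie in $V_s$, and they are independent. So the image has dimension at most
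\[
m-(1-3\eta)m/2=(1+3\eta)m/2,
\]
and hence at most $k$. The same argument with $x_1,\dots,x_d$ applies to the $b_i$. The tuple is clustered, so $\cA$ rejects. Thus $\pi_N\le3N\exp(-\eta^2m/6)$.
\end{proof}

\section{Combining compression and planting for the final theorem}\label{sec:final}

We first make the algebraic tasks precise. They correspond to the three problems singled out in \cite{KMW25}: uniqueness, rank detection and decomposition.

\begin{definition}
A \emph{certificate for $n$ terms} is a nonzero integer polynomial $G$ in the entries of an $n$-tuple, such that every complex tuple with $G\ne0$ is minimal. An \emph{equation for rank $n$} is a nonzero integer polynomial in the entries of a tensor that vanishes on all complex tensors of rank at most $n$.
\end{definition}

A polynomial whose nonvanishing shows that a tuple is the \emph{unique} shortest decomposition is in particular a certificate.

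The components are not rational functions of the tensor, since they can be permuted. We therefore let a decomposition algorithm stop just before its final eigendecomposition.

\begin{definition}\label{def:dec}
An \emph{implicit decomposition} of $T$ with $n$ terms consists of $U,V\in\C^{d\times n}$ and commuting matrices $Z_1,\dots,Z_p\in\C^{n\times n}$, where $Z_1$ has distinct eigenvalues, such that
\[
T(z)=U\Bigl(\sum_jz_jZ_j\Bigr)^{\ell}V^\top .
\]
A \emph{decomposition circuit for rank $n$} is an arithmetic circuit with division that, for a Zariski dense set of complex $n$-tuples, maps the tensor of the tuple to an implicit decomposition with $n$ terms.
\end{definition}

Diagonalizing $Z_1$ diagonalizes every $Z_j$ and displays $T$ as a sum of $n$ terms. For example, Jennrich's algorithm for $\ell=1$ and $n=d$ takes $U=T_p$, $V=\Id$ and $Z_j=T_p^{-1}T_j$. The definition also covers generic algorithms that branch on zero tests or on signs. One of the finitely many paths of such an algorithm is followed by a dense set of tuples, and that path is a decomposition circuit.

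\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj}. Fix $\ell\ge1$, $\eps\in(0,1]$ and $C>0$. Let $d$ be large enough, and let
\[
p\le\frac{\log d}{4(\ell+1)\log\log d},\qquad(1+\eps)\theta d\le n\le h_\ell d .
\]
\begin{enumerate}
\item Let $q\ge20\ell p^{\ell+1}/\eps$ be prime. A Boolean circuit of size $d^C$ that accepts only minimal $n$-tuples over $\F_q$ accepts less than a $d^{-C}$ fraction of all $n$-tuples.
\item No certificate for $n$ terms has an arithmetic circuit of size $d^C$.
\item No equation for rank $n$ has an arithmetic circuit of size $d^C$.
\item If $n<h_\ell d^2/(2d+p)$, there is no decomposition circuit for rank $n$ of size $d^C$.
\end{enumerate}
\end{theorem}

Part 1 covers every \emph{errorless} decomposition algorithm, meaning one that on each tensor either gives up or returns a shortest decomposition. Run it on the tensor of a tuple, and accept if it returns $n$ terms.

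\begin{proof}
We use the parameters \eqref{eq:params}. Lemma~\ref{lem:plant} and Conjecture~\ref{conj} give the following, for every constant $C'$, all large $d$ and every prime $q$.
\begin{quote}
$(\ast)$ A Boolean circuit of size $d^{C'}$ that rejects all clustered $n$-tuples over $\F_q$ accepts less than a $d^{-C'}$ fraction of all $n$-tuples.
\end{quote}
Indeed, otherwise \textsc{plant} would have advantage $d^{-O(1)}$, since $N\le d^{1/3}$ and $m\ge\eta d^{2/3}$. The size bound forces $\log q\le d^{C'}$. So we can sample the random choices of \textsc{plant} to within error $2^{-d}$ in polynomial time, and then fix its coins to obtain a circuit of polynomial size.

\emph{Part 1.} Here $q\ge L$. By Lemma~\ref{lem:short} the circuit rejects all clustered tuples, so $(\ast)$ applies.

\emph{Part 2.} Let $G$ be a certificate with a circuit of size at most $\sigma$, where $d\le\sigma\le d^{O(1)}$. Fix disjoint sets $S_1,\dots,S_N$ of size $w$. For $i\in S_s$ substitute $a_i=U_su_i$ and $b_i=U_s'u_i'$ into $G$, where $U_s,U_s'$ are $d\times k$ matrices of new variables and $u_i,u_i'$ are vectors of new variables. Every complex value of the variables gives a clustered tuple, and $G$ vanishes there by Lemma~\ref{lem:short}. So the substituted polynomial is zero over $\Z$. Every clustered tuple over any field arises from such a substitution. Hence, for every prime $q$, the polynomial $G$ vanishes on all clustered tuples over $\F_q$.

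By induction on the gates, $G$ has degree at most $2^\sigma$, and the absolute values of its coefficients sum to at most $2^{2^\sigma}$. A nonzero coefficient therefore has at most $2^\sigma$ prime divisors. For large $\sigma$, the interval $(4^\sigma,2\cdot4^\sigma]$ contains more than $2^\sigma$ primes. Choose one of them, $q$, modulo which $G$ is nonzero. By the Schwartz--Zippel lemma, $G\ne0$ on at least half of all tuples over $\F_q$. The test ``$G\ne0$'' has a Boolean circuit of size $\poly(\sigma)$, which contradicts $(\ast)$.

\emph{Part 3.} Let $F$ be an equation for rank $n$. Let $n'$ be the least rank of a complex tensor at which $F$ is nonzero. Then $n<n'\le h_\ell d$, by Fact~\ref{fact:kernel}. The polynomial
\[
G=F\Bigl(\sum_{i\le n'}a_i\ot b_i\ot c_i^{\ot\ell}\Bigr)
\]
is a certificate for $n'$ terms, and its circuit is larger than that of $F$ by $\poly(d)$ gates. Apply part 2 to $n'$.

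\emph{Part 4.} Extend the decomposition circuit by $\poly(d)$ gates so that it also computes all entries of the commutators $Z_iZ_j-Z_jZ_i$, and all coefficients of
\[
T(z)-U\Bigl(\sum_jz_jZ_j\Bigr)^{\ell}V^\top .
\]
Call these values the \emph{defects}. Carry a numerator and a denominator for each gate. This increases the size by a constant factor and expresses each defect as a ratio of polynomials computed without division. At any input where the original circuit does not divide by zero, the denominators are nonzero and the ratios are correct.

The numerator of each defect vanishes on the tensors of a dense set of $n$-tuples, and hence on all tensors of rank at most $n$. Suppose that all these numerators are zero polynomials. The inputs at which no division by zero occurs and $Z_1$ has distinct eigenvalues form a nonempty Zariski open subset of $\cT_d$. Every tensor in this set would have an implicit decomposition with $n$ terms, and so rank at most $n$. This contradicts Fact~\ref{fact:count}. So some numerator is an equation for rank $n$, and part 3 applies.
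\end{proof}

\begin{remark}
For constant $p$, the number $N$ is constant and $m=\Theta(d)$. The best algorithms we know for the planted subspace problem then take exponential time. If that is optimal, Lemma~\ref{lem:plant} shows that certification over $\F_q$ needs time $2^{\Omega(d)}$ at rank $(1+\eps)\theta d$. So there would be no gradual tradeoff between rank and running time above the threshold.
\end{remark}

\begin{remark}
Only the sharp constant needs the full strength of Conjecture~\ref{conj}. Suppose that hardness holds merely at $\alpha=\gamma m/D$, for some constant $\gamma\in(0,1)$. Run the same proof with $\eta=1/20$, $k=m$, $w=\lceil1.3\,\theta m\rceil$ and $n_0=\lceil3\theta d/\gamma\rceil$. It gives Theorem~\ref{thm:main} for $n\ge3\theta d/\gamma$.
\end{remark}

\section{Certificates below the threshold}\label{sec:upper}

We check that $\theta$ is the right constant at every order. The certificates are ordinary flattenings and the Koszul flattenings of \cite{LO15}. The case $\ell=1$ is in \cite{KMW25}, and the example that we use for odd $\ell$ is \cite[Lemma 3.1]{Lov26}.

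\begin{proposition}\label{prop:upper}
Fix $\ell$, and let $4\le p\le\log d$. There is $n_1=(1-O(p^{-1/2}))\theta d$ such that, for all $n\le n_1$, some certificate for $n$ terms has an arithmetic circuit of size $\poly(d)$. For primes $q\ge d^2$, a polynomial-time test accepts only minimal $n$-tuples over $\F_q$, and accepts a $1-o(1)$ fraction of all $n$-tuples.
\end{proposition}
\begin{proof}
We give a linear map $\Phi$ from tensors to matrices of size $d^{1+o(1)}$ that sends each term to a matrix of rank at most $\rho$. We also give an $n_1$-tuple whose image has rank $\rho n_1$. Any $n$ of its terms then have an image of rank $\rho n$. So some minor of size $\rho n$ is a nonzero polynomial in an $n$-tuple, and it vanishes on all tuples that are not minimal. Determinants have polynomial-size circuits. The minor has degree $d^{1+o(1)}$, so the Schwartz--Zippel lemma gives the statement over $\F_q$.

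Let $j=\lfloor\ell/2\rfloor$, and let $\nu(c)$ be the vector of monomials of degree $j$ in $c$. The vectors $\nu(c)$ span their ambient space.

If $\ell=2j$, let $\Phi$ send a term to $(a\ot\nu(c))(b\ot\nu(c))^\top$. Take $\rho=1$ and $n_1=h_jd$. Choose a tuple with $b_i=a_i$ for which the vectors $a_i\ot\nu(c_i)$ form a basis. Here $\theta=h_j(1+O(1/p))$.

If $\ell=2j+1$, put $g=\lfloor\sqrt p/2\rfloor$ and $u=2g-1$. Split $c=(c',c'')$ with $c''\in\F^u$. Let $K(c''):\Lambda^{g-1}\F^u\to\Lambda^g\F^u$ be exterior multiplication by $c''$, which has rank at most $\rho=\binom{u-1}{g-1}$. Let $\Phi$ send a term to
\[
K(c'')\ot(a\ot\nu(c'))(b\ot\nu(c'))^\top .
\]
Choose $h'=\binom{p-u+j-1}{j}$ points $c'$ whose vectors $\nu(c')$ are independent, and $\lfloor d/g\rfloor$ disjoint blocks of $g$ coordinates in $\F^d$. For each point and each block, form a group of $u$ terms. The $i$-th term has $c''$ equal to the $i$-th basis vector, and $a=b=v_i:=(1,i,\dots,i^{g-1})$ placed in the block. Different groups use independent row spaces and independent column spaces, so their ranks add.

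Within one group, a kernel vector is a family of vectors $y_I\in\F^g$, indexed by the $(g-1)$-subsets $I$ of $[u]$, such that
\[
\sum_{i\in J}\pm\iprod{v_i,y_{J\setminus\{i\}}}\,v_i=0\qquad\text{for all $J\subseteq[u]$ with $|J|=g$.}
\]
Any $g$ of the $v_i$ are independent. So $\iprod{v_i,y_I}=0$ for each of the $g$ indices $i\notin I$, and therefore $y_I=0$. The group thus has rank $g\binom u{g-1}=\rho u$. This gives $n_1=uh'\lfloor d/g\rfloor=2h_jd\,(1-O(p^{-1/2}))$, while $\theta=2h_j(1+O(1/p))$.
\end{proof}

\appendix

\section{Evidence for the planted subspace conjecture}\label{sec:evidence}

Nothing in this appendix is used in the proofs above. The planted subspace problem appears in three literatures.
\begin{itemize}
\item In statistics it is robust subspace recovery. Hardt and Moitra \cite{HM13} solve it above the fraction $m/D$. They show that in the worst case, going below this fraction is hard under the Small Set Expansion hypothesis.
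\item In cryptography it is learning a subspace with noise, introduced with different parameters by Dodis, Kalai and Lovett \cite{DKL09}.
\item In coding theory, the samples are the columns of a parity-check matrix, and the planted points support a subcode of large dimension. Finding such a subcode is the main step in decoding interleaved random codes. The known methods are variants of information-set decoding \cite{PHL22}.
\end{itemize}
The bound on the number of samples matters. With many more than $D^2$ samples, one can beat the threshold by passing to tensor powers of the samples \cite{BCPV19}. That method needs at least $m^2/2$ planted points, whereas Conjecture~\ref{conj} provides only about $m(\log D)^C$. We do not know how to derive the conjecture from the standard hardness assumption for learning parity with noise.

The algorithm of Hardt and Moitra, like basic information-set decoding, searches for a dependent set of at most $D$ samples. Over large fields, every such search provably fails.

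\begin{fact}
Let $\alpha=(1-\eta)m/D$. Suppose that an algorithm sees the samples only through $Q$ adaptive queries, each returning the rank of a subset of the samples. Then its advantage is at most
\[
Q\Bigl(\exp(-\eta^2m/2)+\frac2{q-1}\Bigr).
\]
\end{fact}
\begin{proof}
Fix the coins of the algorithm. Consider the queries it makes when every set $I$ receives the answer $\min(|I|,D)$. For each such $I$, fix a subset $I'$ of that size. Under the planted distribution, $I'$ contains more than $m$ planted points with probability at most $\exp(-\eta^2m/2)$. If it contains at most $m$, expose the planted points first and the others afterwards. Each of the two stages creates a dependency with probability at most $\sum_{i\ge1}q^{-i}=1/(q-1)$. Under the null distribution only the second stage occurs. So under either distribution, the algorithm receives these fixed answers except with the stated probability.
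\end{proof}

\end{document}
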